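# Choosing the Ordering for Testing Causal Models with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph with hidden variables can be tested through the conditional independencies (CIs) of its c-component local Markov property (C-LMP), which can be listed in polynomial delay. The list depends on a topological ordering supplied by the user, and one ordering may need a single test where another needs exponentially many. We ask how close an algorithm can come to the best ordering. Let $\mathrm{opt}$ be the number of CIs that this ordering needs on a graph with $n$ variables. Unless P = NP, no polynomial-time algorithm finds an ordering within a factor $2^{n-n^{\varepsilon}}$ of $\mathrm{opt}$, although every ordering is within $2^n$. Nevertheless, we give a randomized *polynomial-delay* algorithm that receives no ordering and lists $O(\log n\log\log n)\cdot\mathrm{opt}$ CIs implying all others, for arbitrary distributions. This factor comes from the minimum feedback arc set problem, and we give reductions in both directions. Finally, we locate the peak in the number of CIs observed on random bidirected graphs, and show that asymptotically no ordering lowers it.

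## 1 Introduction

Conclusions drawn from a causal graph rest on the assumptions it encodes, and some of these can be checked against observational data. The most familiar are conditional independencies (CIs). A graph may encode exponentially many, so one tests a *local Markov property*, a smaller collection from which the rest follow (Pearl 1988).

For graphs with hidden variables, Richardson (2003) gave such a property that is valid for arbitrary distributions. Jeong, Ejaz, Tian and Bareinboim (2025) recast it as the *c-component local Markov property* (C-LMP). Their algorithm ListCI enumerates its non-vacuous CIs in polynomial delay. Both the property and the algorithm take a topological ordering as input.

Without hidden confounding, every ordering gives fewer than $n$ tests. With it, the choice can decide whether testing is feasible. Consider a bidirected clique on 30 variables together with an isolated variable $Y$. If $Y$ comes last, ListCI outputs one CI. If $Y$ comes first, it outputs more than a billion. The two lists define the same model. This raises a question: *given only the graph, can we test it with about as few CIs as its best ordering would need?*

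**Summary of contributions.** We show that a good ordering cannot be computed in advance, but can be found while the CIs are being listed. To our knowledge, these are the first approximation and hardness results for the problem; Appendix A discusses earlier work.

1. We show that choosing the ordering is a minimum feedback arc set problem on an implicit digraph (Thm. 1). Conversely, every feedback arc set instance can be encoded in a causal graph (Thm. 2).
2. We prove that, unless P = NP, every polynomial-time rule for choosing the ordering loses a factor $2^{n-n^\varepsilon}$ on some graphs (Thm. 3). This nearly matches the trivial bound $2^n$.
3. We find an ordering within a factor $O(\log n\log\log n)$ of the best in randomized time $(\mathrm{opt}+1)\,n^{O(1)}$ (Thm. 4). This yields a polynomial-delay algorithm whose list is within the same factor (Thm. 5). The corresponding factor for ListCI can be $2^{n-1}-1$.

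We also determine the location and height of the peak that Jeong et al. found experimentally on random bidirected graphs (Thm. 6). All proofs are in Appendix B.

## 2 Preliminaries

**Causal graphs.** A causal graph $\mathcal G$ has a set $\mathbf V$ of $n$ variables, directed edges forming no directed cycle, and bidirected edges. The parents, ancestors and descendants of a set $\mathbf C$ are $Pa(\mathbf C)$, $An(\mathbf C)$ and $De(\mathbf C)$. All three include $\mathbf C$. The spouses $Sp(\mathbf C)$ are the variables joined to a member of $\mathbf C$ by a bidirected edge.

A set $\mathbf A$ is *ancestral* if $An(\mathbf A)=\mathbf A$. The *c-components* of the induced subgraph $\mathcal G_{\mathbf A}$ are the connected components of its bidirected part. An ordering $\prec$ is *consistent* if all directed edges point forward. We consider only consistent orderings, and write $\mathbf V^{\le X}$ for $X$ and its predecessors. A distribution satisfies the *global Markov property* (GMP) if every d-separation in $\mathcal G$ holds in it as a CI.

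**Definition 1** (C-LMP; Jeong et al. 2025). An *ancestral c-component relative to $X$* is the c-component of $X$ in $\mathcal G_{\mathbf A}$, for some ancestral $\mathbf A$ with $X\in\mathbf A\subseteq\mathbf V^{\le X}$. For each $X$ and each such component $\mathbf C$, C-LMP asserts
$$X\perp\!\!\!\perp F(\mathbf C)\cap\mathbf V^{\le X}\mid Pa(\mathbf C)\setminus\{X\},$$
where
$$F(\mathbf C)=\mathbf V\setminus\big(Pa(\mathbf C)\cup De(Sp(\mathbf C)\setminus Pa(\mathbf C))\big).$$
The CI is *vacuous* if $F(\mathbf C)\cap\mathbf V^{\le X}=\emptyset$.

An algorithm has *polynomial delay* if it spends polynomial time before its first output, between outputs, and after its last.

**Fact 1** (Jeong et al. 2025, Thms. 1–3). *For every consistent ordering:*

- *(a) a distribution satisfies C-LMP if and only if it satisfies GMP;*
- *(b) distinct ancestral c-components relative to $X$ give distinct CIs;*
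- *(c) ListCI outputs each non-vacuous CI of C-LMP once, in polynomial delay.*

**Feedback arc sets.** A feedback arc set of a digraph $D$ is a set of arcs whose deletion leaves no directed cycle. Its minimum size is $\mathrm{fas}(D)$.

**Fact 2.** *On digraphs with $N$ vertices:*

- *(a) a feedback arc set within a factor $O(\log N\log\log N)$ of the minimum can be found in polynomial time (Seymour 1995; Even et al. 1998);*
- *(b) whether $\mathrm{fas}(D)\le k$ can be decided in time $4^kk!\,N^{O(1)}$ (Chen et al. 2008);*
- *(c) computing $\mathrm{fas}(D)$ is NP-hard (Karp 1972), and under the Unique Games Conjecture so is approximating it within any constant (Guruswami et al. 2011).*

We fix any polynomial-time approximation algorithm whose ratio $\alpha(N)\ge1$ is nondecreasing and $O(\log N\log\log N)$.

## 3 The Cost of an Ordering

In this section, we describe the number of tests through objects that do not depend on the ordering (Sec. 3.1). We then relate it to feedback arc sets (Sec. 3.2).

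### 3.1 Free Variables and Violated Components

**Definition 2** (Cost). The *cost* of an ordering, $\mathrm{cost}(\prec)$, is the number of non-vacuous CIs that C-LMP asserts for it. The minimum cost is $\mathrm{opt}$.

**Definition 3** (Violated AC). An *ancestral c-component* (AC) is a c-component of $\mathcal G_{\mathbf A}$ for some ancestral set $\mathbf A$. The members of $F(\mathbf C)$ are the *free variables* of the AC $\mathbf C$. An ordering *violates* $\mathbf C$ if some free variable of $\mathbf C$ precedes some member of $\mathbf C$.

**Proposition 1** (Cost Counts Violations). *The cost of an ordering equals the number of ACs it violates.*

In particular, every cost is below $2^n$. If $\mathrm{opt}=0$, Fact 1(a) shows that every ordering has cost $0$. Hence every ordering is within a factor $2^n$ of the best.

**Example 1.** In $V_1\leftrightarrow V_2\leftrightarrow V_3\leftrightarrow V_4$, six ACs have free variables.

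| AC | Free variables | Conflicting AC | Free variables |
|---|---|---|---|
| $\{V_1\}$ | $V_3,V_4$ | $\{V_3\}$ | $V_1$ |
| $\{V_2\}$ | $V_4$ | $\{V_4\}$ | $V_1,V_2$ |
| $\{V_1,V_2\}$ | $V_4$ | $\{V_3,V_4\}$ | $V_1$ |

Every ordering violates at least one AC in each row. The ordering $V_1,V_2,V_3,V_4$ has cost 3 and is therefore optimal. The ordering $V_1,V_4,V_2,V_3$ has cost 5. ∎

### 3.2 Orderings and Feedback Arc Sets

Each row of Ex. 1 is a cycle of precedence requirements. The following digraph records all such cycles. For a family $\mathcal K$ of ACs, let $\mathrm{cost}_{\mathcal K}(\prec)$ count its violated members.

**Definition 4** (Precedence Digraph). Let $\mathcal K$ be a family of $L$ ACs. A *link* from $a$ to $b$ consists of $L+1$ directed two-arc paths from $a$ to $b$, each through its own new vertex. The digraph $H_{\mathcal K}$ contains $\mathbf V$ and a link for each directed edge of $\mathcal G$. For each $\mathbf C\in\mathcal K$, it also contains:

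- two new vertices joined by a single arc $\mathbf C^-\to\mathbf C^+$;
- a link from each member of $\mathbf C$ to $\mathbf C^-$;
- a link from $\mathbf C^+$ to each member of $F(\mathbf C)$.

This digraph has at most $n+2L+(L+1)(n^2+nL)$ vertices.

**Theorem 1** (From Orderings to Feedback Arc Sets). *For every family $\mathcal K$ of ACs,*
$$\mathrm{fas}(H_{\mathcal K})=\min_\prec\mathrm{cost}_{\mathcal K}(\prec).$$
*A feedback arc set of size $f$ yields an ordering with $\mathrm{cost}_{\mathcal K}(\prec)\le f$, in time polynomial in $n$ and $|\mathcal K|$.*

One might hope that digraphs arising from causal graphs are easier than general ones. They are not.

**Theorem 2** (From Feedback Arc Sets to Orderings). *Let $D$ be a digraph with $N$ vertices and $a\ge1$ arcs, without loops or parallel arcs. In polynomial time one can construct a causal graph on at most $N^3$ variables and an integer $w$, with $a<w\le2a+1$, such that*
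$$w\cdot\mathrm{fas}(D)\le\mathrm{opt}\le w\cdot\mathrm{fas}(D)+a.$$
*Every ordering $\prec$ yields a feedback arc set of $D$ of size at most $\mathrm{cost}(\prec)/w$.*

**Corollary 1.** *Computing $\mathrm{opt}$ is NP-hard even when it is polynomial in $n$. Suppose an algorithm finds an ordering within a nondecreasing factor $\beta(n)$ in time polynomial in $n$ and $\mathrm{opt}$. Then minimum feedback arc set has a polynomial-time $2\beta(N^3)$-approximation.*

## 4 Choosing an Ordering in Advance

The natural plan is to compute a good ordering in polynomial time and then call ListCI. In the worst case, this is hardly better than choosing the ordering arbitrarily.

**Theorem 3** (No Polynomial-Time Rule). *Fix $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm returns, for every causal graph, an ordering of cost at most $2^{n-n^{\varepsilon}}\cdot\mathrm{opt}$.*

The proof attaches a large bidirected clique to a small graph that encodes a formula. An AC meeting the clique can cross the small graph and keep a free variable only by following a satisfying assignment. Each such assignment then gives one AC for every nonempty subset of the clique. To avoid violating all of them, the ordering must reveal one bit of a satisfying assignment.

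## 5 Listing CIs without a Given Ordering

Any C-LMP list contains at least $\mathrm{opt}$ CIs. A polynomial-delay algorithm can therefore afford time $\mathrm{opt}\cdot n^{O(1)}$ for finding an ordering. Thm. 1 does not suffice for this, since there may be exponentially many ACs even when $\mathrm{opt}=1$. We shrink the family in two steps, and then run the search alongside the output.

### 5.1 Keeping Few ACs for Each Pair

For distinct variables $X,Y$, let $\mathcal A(X,Y)$ be the family of ACs that contain $X$ and have $Y$ free. An ordering with $Y\prec X$ violates all of them.

**Lemma 1** (Listing ACs for a Pair). *The members of $\mathcal A(X,Y)$ can be listed without repetition in polynomial delay.*

Form $\mathcal K_k$ by taking the first $k$ members of each $\mathcal A(X,Y)$, or all of them if there are fewer. This family has at most $n^2k$ members and is computable in time $k\,n^{O(1)}$.

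**Lemma 2** (Truncation). *For every ordering,*
$$\min\{k,\mathrm{cost}(\prec)\}\le\mathrm{cost}_{\mathcal K_k}(\prec)\le\mathrm{cost}(\prec).$$

**Corollary 2.** *Whether $\mathrm{opt}\le k$ can be decided in time $4^kk!\,(n+k)^{O(1)}$.*

### 5.2 Finding an Ordering

The family $\mathcal K_k$ is still too large when $k$ is exponential, because both the running time and the ratio in Fact 2(a) grow with its size. However, there are at most $n!$ orderings. A random sample of polynomial size therefore detects all the expensive ones at once.

**Algorithm 1: FindOrder($\mathcal G$)**

Set $B=16n^2$. For $k=1,2,4,\dots$, do the following.

1. Compute $\mathcal K_k$.
2. Form $\mathcal S$ by keeping each member independently with probability $\rho=\min\{1,B/k\}$.
3. If $|\mathcal S|>2n^2B$, set $\mathcal S=\emptyset$.
4. Find an approximate minimum feedback arc set of $H_{\mathcal S}$, and convert it to an ordering $\prec$ by Thm. 1.
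5. Run ListCI on $\prec$, without printing, until it halts or has produced $k$ CIs.
6. If it produced fewer than $k$ CIs, return $\prec$.

The digraph in line 4 has at most $N_n=O(n^9)$ vertices. Put $\alpha_n=\alpha(N_n)$, so that $\alpha_n=O(\log n\log\log n)$.

**Theorem 4** (Correctness of FindOrder). *FindOrder always returns a consistent ordering. With probability $1-2^{-\Omega(n)}$, this ordering has cost at most $8\alpha_n\,\mathrm{opt}$ and the running time is $(\mathrm{opt}+1)\,n^{O(1)}$.*

By Thm. 4 and Cor. 1, approximating the best ordering in time polynomial in $n$ and $\mathrm{opt}$ is equivalent to approximating minimum feedback arc set. The equivalence holds up to randomization, constant factors and a polynomial change in size. In particular, the barrier to constant factors in Fact 2(c) carries over.

### 5.3 Listing While Searching

The algorithm **ListShort** starts ListCI on an arbitrary consistent ordering. Before each output, it runs FindOrder for a fixed polynomial number of steps. If ListCI finishes first, the list is complete. If FindOrder finishes first, ListShort abandons the first ordering and prints those CIs of the new one that have not yet appeared.

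**Theorem 5** (Correctness of ListShort). *Given only $\mathcal G$, ListShort outputs distinct non-vacuous CIs in polynomial delay. A distribution satisfies all of them if and only if it satisfies GMP for $\mathcal G$. With probability $1-2^{-\Omega(n)}$, their number is at most*
$$16\alpha_n\,\mathrm{opt}=O(\log n\log\log n)\cdot\mathrm{opt}.$$

The guarantees on delay and on equivalence with GMP hold in every run.

## 6 Random Graphs

Jeong et al. (2025, Appendix F.3) counted non-vacuous CIs on random graphs. As bidirected edges were added, the count rose to a peak and then fell. We determine this peak in their first setting, which has no directed edges, simultaneously for all orderings.

**Theorem 6** (The Peak). *Let $\mathcal G$ have no directed edges, and let each bidirected edge be present independently with probability $p=p(n)$. Suppose $\frac n2e^{-np/2}\to\mu\in[0,\infty]$. Then, in probability,*
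$$\max_\prec\left|\frac{\mathrm{cost}(\prec)}{2^n}-e^{-\mu}\big(1-e^{-\mu}\big)\right|\to0 .$$

The limit is largest at $\mu=\ln2$, that is, at $p=\frac2n\ln\frac{n}{\ln4}$. This is asymptotically twice the density at which the graph becomes a single c-component. There, every ordering needs $(\frac14+o(1))2^n$ tests.

## 7 Conclusions

The ordering given to C-LMP can change the number of tests by an exponential factor. Unless P = NP, polynomial-time preprocessing cannot avoid this loss (Thm. 3). A search that runs alongside the listing reduces it to $O(\log n\log\log n)$ while preserving polynomial delay (Thm. 5). We leave open whether Thm. 5 can be made deterministic, and whether it can be achieved in polynomial space.

# Appendices

## A Background and Previous Work

### A.1 Background

We use three elementary properties of an AC $\mathbf C$.

**(P1)** A variable that is both an ancestor and a spouse of $\mathbf C$ belongs to $\mathbf C$. Indeed, it lies in every ancestral set containing $\mathbf C$. Consequently, $Sp(\mathbf C)\setminus Pa(\mathbf C)=Sp(\mathbf C)\setminus\mathbf C$.

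**(P2)** No member of $Pa(\mathbf C)\cup Sp(\mathbf C)$ is free. Any other variable with no incoming directed edge is free. Both statements follow from the definition of $F$.

**(P3)** A variable $Y$ is free if and only if $Y\notin Pa(\mathbf C)$ and $\mathbf C$ is a c-component of $\mathcal G_{\mathbf A}$ for some ancestral $\mathbf A\ni Y$. One may then take $\mathbf A=An(\mathbf C\cup\{Y\})$. This follows from (P1), because $\mathbf C$ is a c-component of a set $\mathbf A\supseteq\mathbf C$ exactly when $\mathbf A$ avoids $Sp(\mathbf C)\setminus\mathbf C$.

We also use the Chernoff bounds for a sum $Z$ of independent indicators. If $\mathbb EZ\ge b$, then $\Pr[Z\le b/2]\le e^{-b/8}$. If $\mathbb EZ\le b$, then $\Pr[Z\ge2b]\le e^{-b/3}$.

### A.2 Related Work

1. *Local Markov properties.* Richardson (2003) and Jeong et al. (2025) work with a given ordering. The ACs of Def. 3 correspond to the heads of Richardson (2009), which are also defined without one. Hu and Evans (2023) refine the ordered property to fewer and smaller CIs.
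2. *Choosing orderings.* The closest precedent is Kang and Tian (2009), who choose orderings heuristically to shorten their lists. Their lists differ from C-LMP and rely on the composition axiom.
3. *Lower bounds.* Geiger, Paz and Pearl (1994) exhibit bidirected graphs for which every complete set of CIs has exponential size. This is why we compare against $\mathrm{opt}$ instead of seeking a polynomial bound.
4. *Techniques.* Lemma 1 adapts the backtracking of Jeong et al., which follows Takata (2010). Lemma 2 is in the spirit of the high-degree rule for vertex cover (Buss and Goldsmith 1993). The sampling step follows the pattern of Karger (1999). The proof of Thm. 3 starts from the encoding of satisfiability by paths with forbidden pairs (Gabow, Maheshwari and Osterweil 1976), and ends with the self-reduction of Selman (1979).

## B Proofs

### B.1 Section 3 Proofs

**Proof of Prop. 1.** An ancestral c-component relative to $X$ is an AC whose last variable is $X$. Conversely, an AC $\mathbf C$ with last variable $X$ is a c-component of $\mathcal G_{An(\mathbf C)}$ by (P1), and $An(\mathbf C)\subseteq\mathbf V^{\le X}$. So each AC gives exactly one CI. This CI is non-vacuous exactly when a free variable precedes $X$, that is, when $\mathbf C$ is violated.

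ACs with the same last variable give different CIs by Fact 1(b). So do ACs with different last variables, since $X$ is the last variable that the CI mentions. ∎

**Proof of Thm. 1.** Given an ordering, insert each $\mathbf C^-$ in the gap just after the last member of $\mathbf C$. Insert $\mathbf C^+$ in the gap just before the first member of $F(\mathbf C)$, or at the end if there is none. Within a gap, put minus vertices before plus vertices. All links now point forward, and so does $\mathbf C^-\to\mathbf C^+$ unless $\mathbf C$ is violated. Hence $\mathrm{fas}(H_{\mathcal K})\le\mathrm{cost}_{\mathcal K}(\prec)$.

Conversely, take a feedback arc set of size $f$. If $f\ge L$, any consistent ordering will do. Otherwise, every link keeps an intact path after the deletion. Sort the remaining digraph topologically and restrict to $\mathbf V$. The result is consistent. Whenever $\mathbf C^-\to\mathbf C^+$ survives, all of $\mathbf C$ precedes all of $F(\mathbf C)$. So at most $f$ members of $\mathcal K$ are violated. ∎

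**Proof of Thm. 2.** Let $t$ be least with $w=2^t-1>a$. Then $w\le2a+1$. Also $t\le N$, because $a\le N(N-1)<2^N-1$.

The variables are the vertices of $D$, together with a set $\mathbf K_{uv}$ of $t$ new variables for each arc $(u,v)$. There are $N+ta\le N^3$ in total. Add a directed edge from $u$ to each member of $\mathbf K_{uv}$. Join all pairs of variables by bidirected edges, except that members of $\mathbf K_{uv}$ are joined to neither $u$ nor $v$.

We determine which ACs can be violated. Let $Y\in F(\mathbf C)$. By (P2), $Y$ is neither a parent nor a spouse of $\mathbf C$.

- *Suppose $Y\in\mathbf K_{uv}$.* Then $\mathbf C\subseteq\{u,v\}$. We cannot have $\mathbf C=\{v\}$, since $Y$ descends from its spouse $u$. If $\mathbf C=\{u\}$, then $Y$ follows $\mathbf C$ in every consistent ordering. So a violation by $Y$ requires $\mathbf C=\{u,v\}$. There are at most $a$ such sets.
- *Suppose $Y$ is a vertex $v$ of $D$.* Then $\mathbf C\subseteq\bigcup_u\mathbf K_{uv}$. If $\mathbf C$ met both $\mathbf K_{uv}$ and $\mathbf K_{u'v}$ with $u\ne u'$, then $u$ would be an ancestor and a spouse of $\mathbf C$ outside $\mathbf C$, contradicting (P1). So $\mathbf C$ lies in a single $\mathbf K_{uv}$.

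Conversely, each of the $w$ nonempty subsets of $\mathbf K_{uv}$ is an AC, and its only free variable is $v$.

If $v\prec u$, then $v$ precedes $\mathbf K_{uv}$ and all $w$ of these ACs are violated. Thus the backward arcs of any ordering form a feedback arc set of size at most $\mathrm{cost}(\prec)/w$. This also gives the lower bound on $\mathrm{opt}$.

For the upper bound, order the vertices of $D$ with $\mathrm{fas}(D)$ backward arcs, and insert the children of each vertex immediately after it. No subset of $\mathbf K_{uv}$ is violated when $(u,v)$ points forward. The cost is therefore at most $w\cdot\mathrm{fas}(D)+a$. ∎

**Proof of Cor. 1.** In Thm. 2, $\mathrm{opt}=O(a^2)=O(n^2)$ and $\mathrm{fas}(D)=\lfloor\mathrm{opt}/w\rfloor$. NP-hardness follows from Fact 2(c).

For the second statement we may assume $\mathrm{fas}(D)\ge1$, so that $\mathrm{opt}\le2w\cdot\mathrm{fas}(D)$. An ordering within a factor $\beta(n)$ then yields a feedback arc set of size at most $2\beta(N^3)\,\mathrm{fas}(D)$. ∎

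### B.2 Section 4 Proofs

**Proof of Thm. 3.** Let $\varphi$ be a CNF formula in $z_1,\dots,z_\ell$ with no empty clause, and let $z$ be one of the $z_i$. Form a sequence of clauses $\gamma_1,\dots,\gamma_r$. It begins with $\gamma_i=z_i\vee\neg z_i$ for $i\le\ell$, continues with the clauses of $\varphi$, and ends with $\gamma_r=z\vee\neg z$.

*Construction.* The variables of $\mathcal G$ lie in columns $0,\dots,r+2$. Some carry a literal as a label.

- Column $0$ consists of $k$ unlabelled *selectors*.
- For $1\le j\le r$, column $j$ contains one *selector* for each literal of $\gamma_j$, labelled by that literal.
- Column $r+1$ contains an unlabelled variable $Y^+$, and column $r+2$ contains an unlabelled variable $Y^-$.
- For each literal $\lambda\in\{z_i,\neg z_i\}$, every column $j>i$ also contains one *guard* labelled $\lambda$.

Every guard has a directed edge to every selector with the same label. Bidirected edges join:

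- (a) any two variables in the same column;
- (b) any two selectors in consecutive columns;
- (c) any two variables with opposite labels;
- (d) $Y^+$ to the selector $z$ of column $r$, and $Y^-$ to the selector $\neg z$ of column $r$.

Let $h=n-k$. This number is polynomial in the size of $\varphi$ and does not depend on $k$.

**Claim 1.** *If $\varphi\wedge z$ is satisfiable, every ordering with $Y^-\prec Y^+$ has cost at least $2^k-1$.*

Fix a satisfying assignment, and choose a selector with a true label in each of the columns $1,\dots,r$. Let $\mathbf K$ be any nonempty subset of column $0$. Let $\mathbf A$ be the set of ancestors of $\mathbf K$, the chosen selectors and $Y^+$. Let $\mathbf C$ be the c-component of $\mathcal G_{\mathbf A}$ containing $\mathbf K$. By (b) and (d), $Y^+\in\mathbf C$.

All labels in $\mathbf A$ are true, so $\mathcal G_{\mathbf A}$ has no edge of type (c). Also $Y^-\notin\mathbf A$. Hence no bidirected edge of $\mathcal G_{\mathbf A}$ leaves column $r+2$, and $\mathbf C$ avoids that column. It also avoids the selector $\neg z$ of column $r$. So $Y^-$ is neither a member nor a spouse of $\mathbf C$. Since $Y^-$ has no directed edges, it is free by (P2).

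Thus $Y^-\prec Y^+$ violates $\mathbf C$. Different sets $\mathbf K$ give different ACs, because $\mathbf C$ meets column $0$ exactly in $\mathbf K$. This proves Claim 1.

**Claim 2.** *If $\varphi\wedge\neg z$ is unsatisfiable, then $\mathrm{opt}\le2^h$.*

Order the variables as follows. Column $0$ comes first. Then, for $j=1,\dots,r$, list all guards labelled $z_j$ or $\neg z_j$ (when $j\le\ell$), followed by the selectors of column $j$. End with $Y^+$ and then $Y^-$. This ordering is consistent. At most $2^h$ ACs avoid column $0$, so it suffices to show that no other AC is violated.

Let $\mathbf C$ be an AC meeting column $0$. Let $q\le r$ be largest such that $\mathbf C$ contains a selector from each of the columns $0,\dots,q$. For $1\le i\le\min\{q,\ell\}$, fix a selector of $\mathbf C$ in column $i$, and call its label $\lambda_i$.

Let $\mathbf I$ be the initial segment of the ordering that ends with the selectors of column $q$. No member of $\mathbf I$ is free. Indeed, a selector in $\mathbf I$ is a member or a spouse of $\mathbf C$, by (a). A guard in $\mathbf I$ is labelled $\lambda_i$ or $\neg\lambda_i$ for some $i\le\min\{q,\ell\}$. It is then a parent of $\mathbf C$ or, by (c), a spouse.

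There are three cases.

1. *$\mathbf C$ contains a variable labelled $\neg\lambda_i$ for some $i\le\min\{q,\ell\}$.* Every guard labelled $\lambda_i$ is then both a parent and a spouse of $\mathbf C$, and lies in $\mathbf C$ by (P1). So $\mathbf C$ meets all columns after $i$, as well as those up to $i$. By (a) and (P2), $F(\mathbf C)=\emptyset$.

2. *Case 1 fails and $q<r$.* We show that no bidirected edge within $\mathbf C$ leaves the columns $0,\dots,q$. Edges of types (a) and (d) cannot. An edge of type (b) would contradict the maximality of $q$. Every label in these columns is $\lambda_i$ or $\neg\lambda_i$ for some $i\le\min\{q,\ell\}$, so an edge of type (c) would put us in Case 1. Since $\mathbf C$ is connected, it lies in the columns $0,\dots,q$. These are contained in $\mathbf I$, so $\mathbf C$ precedes all its free variables.

3. *Case 1 fails and $q=r$.* Every label in $\mathbf C$ is true under the assignment $\lambda_1,\dots,\lambda_\ell$. Since $\mathbf C$ has a selector for each clause, this assignment satisfies $\varphi$. By hypothesis it makes $z$ true. So $\mathbf C$ contains the selector $z$ of column $r$, and $Y^+$ is a spouse of $\mathbf C$. Hence $F(\mathbf C)\subseteq\{Y^-\}$, and $Y^-$ comes last.

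In no case is $\mathbf C$ violated. This proves Claim 2. By symmetry, both claims also hold with $z$ and $\neg z$ exchanged and $Y^+$ and $Y^-$ exchanged.

*Deciding satisfiability.* Take $k=(2h+2)^{\lceil1/\varepsilon\rceil}$. The graph has polynomial size, and $n^\varepsilon>2h+1$. Suppose an algorithm as in the theorem exists, and that exactly one of $\varphi\wedge z$ and $\varphi\wedge\neg z$ is satisfiable. By Claim 2, the ordering returned has cost at most
$$2^{n-n^\varepsilon+h}=2^{k+2h-n^\varepsilon}<2^{k-1}\le2^k-1.$$
By Claim 1, it has $Y^+\prec Y^-$ if and only if the satisfiable formula is $\varphi\wedge z$.

Now take any $\varphi$. Replace it by $\varphi\wedge z$ if the algorithm returns $Y^+\prec Y^-$, and by $\varphi\wedge\neg z$ otherwise. A satisfiable formula stays satisfiable. Doing this for $z=z_1,\dots,z_\ell$ in turn produces an assignment that satisfies $\varphi$ if any assignment does. Hence P = NP. ∎

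### B.3 Section 5 Proofs

**Proof of Lemma 1.** For a set $\mathbf T$, let $\mathrm{cl}(\mathbf T)$ be the c-component of $X$ in $\mathcal G_{An(\mathbf T\cup\{X,Y\})}$. By (P3), it belongs to $\mathcal A(X,Y)$ exactly when $Y\notin Pa(\mathrm{cl}(\mathbf T))$.

If $\mathbf T\subseteq\mathbf C\in\mathcal A(X,Y)$, then (P3) gives $\mathrm{cl}(\mathbf T)\subseteq\mathbf C$, and therefore $\mathrm{cl}(\mathbf T)\in\mathcal A(X,Y)$. In particular, the family is empty unless it contains $\mathrm{cl}(\emptyset)$, which is then its least member.

We define a recursive call on $(\mathbf I,\mathbf E)$, where $\mathbf I\in\mathcal A(X,Y)$ and $\mathbf I\cap\mathbf E=\emptyset$. It lists the members that contain $\mathbf I$ and avoid $\mathbf E$. The first call is on $(\mathrm{cl}(\emptyset),\emptyset)$.

If $Sp(\mathbf I)\subseteq\mathbf I\cup\mathbf E$, output $\mathbf I$. It is the only such member, since ACs are connected. Otherwise, choose $S\in Sp(\mathbf I)\setminus(\mathbf I\cup\mathbf E)$ and split the members into two disjoint groups.

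- Those avoiding $S$ are listed by the call on $(\mathbf I,\mathbf E\cup\{S\})$.
- Those containing $S$ all contain $\mathbf I'=\mathrm{cl}(\mathbf I\cup\{S\})$, which itself contains $\mathbf I\cup\{S\}$. They exist exactly when $\mathbf I'$ is a member avoiding $\mathbf E$. In that case they are listed by the call on $(\mathbf I',\mathbf E)$.

Each call does polynomial work outside its recursive calls and leads to at least one output. The depth is at most $n$, since $\mathbf I\cup\mathbf E$ grows. So the delay is polynomial. ∎

**Proof of Lemma 2.** The upper bound follows from Prop. 1, with equality if every violated AC is in $\mathcal K_k$. Otherwise, some violated AC outside $\mathcal K_k$ lies in a family $\mathcal A(X,Y)$ with $Y\prec X$. Then $\mathcal K_k$ contains $k$ members of that family, and all are violated. ∎

**Proof of Cor. 2.** By Lemma 2 and Thm. 1, $\mathrm{opt}\le k$ if and only if $\mathrm{fas}(H_{\mathcal K_{k+1}})\le k$. Apply Fact 2(b). ∎

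**Proof of Thm. 4.** Every cost is below $2^n$, so the algorithm returns by round $k=2^n$. By Lemma 1, Fact 1(c) and line 3, round $k$ takes time $k\,n^{O(1)}$. If the algorithm returns in round $k$, its total time is therefore $k\,n^{O(1)}$, and its ordering has cost at most $k-1$.

Let $k^*$ be the least power of two with $k^*\ge\max\{1,4\alpha_n\mathrm{opt}\}$. Then
$$k^*-1\le8\alpha_n\,\mathrm{opt}.\tag{1}$$
It suffices to show that round $k=k^*$, if reached, returns with probability $1-2^{-\Omega(n)}$.

Let $\prec^*$ be an optimal ordering. Consider three events for the sample drawn in line 2:

- (E1) every ordering of cost at least $k$ has $\mathrm{cost}_{\mathcal S}>\rho k/2$;
- (E2) $\mathrm{cost}_{\mathcal S}(\prec^*)\le\rho k/(2\alpha_n)$;
- (E3) $|\mathcal S|\le2n^2B$.

If $\rho=1$, all three hold by Lemma 2 and the choice of $k$. Otherwise $\rho k=B$, and we apply the Chernoff bounds.

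For an ordering of cost at least $k$, Lemma 2 shows that $\mathrm{cost}_{\mathcal S}$ has mean at least $B$. So (E1) fails with probability at most $n!\,e^{-2n^2}$. The quantity in (E2) has mean at most $\rho\cdot\mathrm{opt}\le B/(4\alpha_n)$, so (E2) fails with probability at most $e^{-B/(12\alpha_n)}$. The mean of $|\mathcal S|$ is at most $n^2B$, so (E3) fails with probability at most $e^{-n^2B/3}$. These bounds sum to $2^{-\Omega(n)}$.

Suppose all three events hold. By (E3), line 3 leaves $\mathcal S$ unchanged. By (E2) and Thm. 1, line 4 finds an ordering with $\mathrm{cost}_{\mathcal S}\le\rho k/2$. By (E1), its cost is below $k$, so it is returned. ∎

**Proof of Thm. 5.** Keep a trie of CIs marked *printed* or *pending*, with the pending ones also in a doubly linked list. Each update takes polynomial time and is treated as a single step.

The background process runs FindOrder. It then inserts each non-vacuous CI of the returned ordering as pending, unless that CI is already marked printed. There is a fixed polynomial $Q$ such that this takes at most $kQ(n)$ steps when FindOrder returns in round $k$.

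The foreground process runs ListCI on the arbitrary ordering. It marks each output as printed and removes it from the pending list if present.

Alternate $Q(n)$ background steps with one foreground output, starting with the background. If the foreground finishes, stop. If the background finishes, print the pending CIs and stop.

The delay is polynomial and no CI is repeated. Every output belongs to C-LMP for some ordering, and the outputs include all non-vacuous CIs of one ordering. By Fact 1(a), they are jointly equivalent to GMP.

With probability $1-2^{-\Omega(n)}$, FindOrder run to completion would return by round $k^*$. In that case the foreground prints at most $k^*-1$ CIs, and at most $k^*-1$ are pending. By (1), the total is at most $16\alpha_n\,\mathrm{opt}$. ∎

### B.4 Section 6 Proofs

**Proof of Thm. 6.** Without directed edges, the ACs are the nonempty connected sets. The free variables of $\mathbf C$ are those outside $\mathbf C$ with no neighbor in it. Let $R$ be the fraction of all subsets of $\mathbf V$ that are ACs with a free variable. Then $\mathrm{cost}(\prec)\le2^nR$ for every ordering.

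First suppose $0<\mu<\infty$, so that $p\sim2\ln n/n$. Put $g=e^{-\mu}(1-e^{-\mu})$.

*Step 1: $R\to g$ in probability.* Let $\mathbf C,\mathbf C'$ be independent uniform subsets of $\mathbf V$. With probability tending to one, each of their four Venn cells has $n/4+O(n^{2/3})$ elements. Fix such a pair. Among the variables with no neighbor in $\mathbf C$, let $I$ count those inside $\mathbf C$ and $J$ those outside. Define $I',J'$ in the same way for $\mathbf C'$.

A joint factorial moment of $(I,J,I',J')$ of total order $d$ is a sum over $d$-tuples of variables. There are $(1+o(1))(n/2)^d$ tuples with distinct entries. Each requires $dn/2+O(n^{2/3})$ edges to be absent. Since $pn^{2/3}\to0$ and $np^2\to0$, this has probability $(1+o(1))(2\mu/n)^d$.

In any other tuple, some number $b\ge1$ of variables are used for both $\mathbf C$ and $\mathbf C'$. There are $O(n^{d-b})$ such tuples. Each requires $(d-2b)n/2+3bn/4+O(n^{2/3})$ edges to be absent, which has probability $O(n^{-d+b/2})$. Their total contribution tends to zero.

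So the moment tends to $\mu^d$, and the four counts converge to independent Poisson variables of mean $\mu$.

A random graph on $m$ vertices with $me^{-mp}\to\mu$ is connected with probability tending to $e^{-\mu}$ (Erdős and Rényi 1959). This applies to $\mathcal G_{\mathbf C}$. Its connectivity implies $I=0$, which has the same limiting probability, so the two events differ with probability $o(1)$. The same holds for $\mathbf C'$. Hence $\mathbb ER\to g$ and $\mathbb ER^2\to g^2$, which proves Step 1.

*Step 2: all orderings.* Let $\delta$ be the minimum degree. For any fixed $b$, the expected number of variables of degree at most $b$ is $n^{-1+o(1)}$. So $\delta\to\infty$ in probability.

Fix $d$ and any ordering. If a set counted by $R$ is not violated, then either it avoids the last $d$ variables or one of them is free for it. Therefore, for all orderings at once,
$$R-2^{-d}-d\,2^{-\delta}\le\frac{\mathrm{cost}(\prec)}{2^n}\le R.$$
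Let $n\to\infty$ and then $d\to\infty$.

*Step 3: $\mu\in\{0,\infty\}$.* The probability that a uniform subset is connected increases with $p$. The probability that $J>0$ decreases with $p$. Each bounds $\mathbb ER$ from above. Compare with Step 1 at any parameter $\mu'\in(0,\infty)$. This gives $\limsup\mathbb ER\le e^{-\mu'}$ when $\mu=\infty$, and $\limsup\mathbb ER\le1-e^{-\mu'}$ when $\mu=0$. Since $\mu'$ is arbitrary, $\mathbb ER\to0$ in both cases. ∎

## C Frequently Asked Questions

**Q1.** Is $\mathrm{opt}$ the smallest number of CIs that define the model?

**Answer.** Not always. It is the length of the shortest C-LMP list. In Ex. 1, $\mathrm{opt}=3$, while $V_1\perp\!\!\!\perp\{V_3,V_4\}$ and $V_4\perp\!\!\!\perp\{V_1,V_2\}$ suffice. Our guarantees compare against the best possible use of ListCI.

**Q2.** Is ListShort ready for practical use?

**Answer.** We have not implemented it or optimized its polynomial factors, and its memory grows with $\mathrm{opt}$. The extra work involves only the graph and no data. It is most likely to pay off when individual CI tests are expensive, or when one graph is tested against many datasets.
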